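\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\Prob}{\mathrm{Pr}}

\begin{document}

\title{Decoding general quantum codes from incompatible single-bit decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum decoder can be assembled from two classical decoders in complementary bases, provided that each recovers its whole message. We show that, once an outer code is added, it suffices to decode single bits with constant error. Suppose that each of $k$ logical qubits has one decoder for its $Z$ value and one for its $X$ value, given as circuits that can be controlled and inverted. These $2k$ measurements may be mutually incompatible, and the code and the noise are arbitrary. From one copy of the state, with $k\polylog k$ calls to the decoders and $k^{1+o(1)}$ further gates, we distill an expected $k[1-h(e_Z)-h(e_X)]-o(k)$ ebits, where $e_Z,e_X\le 1/2$ are known bounds on the average bit errors. For single-qubit decoders with constant output dimension and known marginals, the yield is the sum of their coherent informations, up to $o(k)$. The bounds given by strong subadditivity and the entropic uncertainty relation are thus attained efficiently in a single shot. For error correction, we obtain random outer stabilizer codes of rate $1-2h(e)-o(1)$ whose average infidelity is at most the probability that the bit error rate, regarded as an observable, exceeds $e$, plus $o(1)$.
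\end{abstract}

\maketitle

\section{Introduction}

A general quantum error correcting code (QECC) has no syndrome measurement, so its decoder has to come from another principle. One such principle is complementarity. If the classical information in the logical $Z$ basis and that in the logical $X$ basis can each be decoded, then so can the quantum information~\cite{Koashi,Renes16}. Nakata, Matsuura and Koashi turned this into a short circuit, the Classical-to-Quantum decoder, which works for any QECC~\cite{NMK}. Their conjecture that the bases need not be complementary was recently settled in Ref.~\cite{Utsumi}.

This reduction starts from \emph{block} decoders, each of which identifies an entire $k$-bit string. A much weaker resource is a separate decoder for each logical bit, correct with some constant probability. Belief propagation with quantum messages is naturally of this form~\cite{BPQM}. Classically, the difference matters little: one runs all the bit decoders and lets an outer code remove their errors~\cite{Forney}. Quantum bit decoders, however, act on the same system and need not commute, so one wrong answer can spoil all later ones. The standard remedy is the quantum union bound~\cite{Gao}, which needs the bit error to be $O(1/k)$. For this reason the bitwise analysis of Reed--Muller codes in Ref.~\cite{MP} recovers only a small number of coordinates jointly, and the block decoder of Ref.~\cite{MPRP} uses bit decoders whose depth grows with the length.

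Entropy inequalities suggest that much more is possible. Let $R=R_1\cdots R_k$ be the reference of the logical qubits and $C$ the noisy system. Strong subadditivity~\cite{LR} and the uncertainty relation with quantum memory~\cite{RB,Berta} give
\begin{equation}
I(R\rangle C)\ \ge\ \sum_i I(R_i\rangle C)\ \ge\ k\bigl[1-h(e_Z)-h(e_X)\bigr], \label{Eq:entropic}
\end{equation}
where $e_Z$ and $e_X$ are the average bit errors. Given many independent copies of $RC$, these rates are achievable~\cite{DW}, and incompatibility can be avoided by decoding one coordinate across all copies before moving to the next~\cite{Winter}. For a single copy, Lin and de Wolf showed that the pretty-good measurement~\cite{BK} recovers most bits of a string whose bits are individually decodable~\cite{LdW}. That measurement is not built from the bit decoders, is not known to be efficient, and is guaranteed only a bit error of $2e(1-e)$ in place of $e$.

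In this paper, we attain the rates in Eq.~\eqref{Eq:entropic} from a single copy and at nearly linear cost, with $I(R_i\rangle C)$ replaced by the coherent information that the $i$-th decoder retains. We assume that the decoders have constant output dimension and can be run coherently, forward and backward. No compatibility between them is assumed, and no structure in the code or the noise. For entanglement distillation, the bound on the expected yield needs only the average performance of the decoders. For error correction at a fixed rate, the infidelity is bounded by the tail of one explicit observable. In particular, if the bit error rate is concentrated below $11\%$, the familiar threshold of Ref.~\cite{SP}, then a subcode of constant rate is decodable with vanishing error. If the average bit error tends to zero, however slowly, the rate of the subcode tends to one.

The main idea is to sacrifice $\polylog k$ random logical qubits as \emph{pilots}, whose values the receiver knows. The pilots define a Hamiltonian that scores how well the decoders are working. We run the other decoders in a way that nearly conserves this score, and prove that the system cannot adapt itself to the pilots. Conserving a score in place of a state is the idea of the state repair of Chiesa, Ma, Spooner and Zhandry~\cite{CMSZ}, which builds on Ref.~\cite{MW}. There every answer can be verified, whereas here almost none can. We also borrow energy filtering from Gibbs sampling~\cite{CKBG}, the low-degree description of query algorithms~\cite{Beals,Zhandry}, the principle that stability implies generalization~\cite{BE}, hashing of Bell labels~\cite{BDSW}, and concatenation~\cite{Forney,Hamada}.

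Section~\ref{S:Pre} fixes the setting and Sec.~\ref{S:Main} states the results. Section~\ref{S:Block} shows how to decode one short block, and Sec.~\ref{S:Proofs} derives the theorems from this. Limitations and open questions are discussed in Sec.~\ref{S:Concl}. Two technical steps are placed in the Appendices.

\section{Preliminaries} \label{S:Pre}

\subsection{Notation}

Superscripts label systems, which are finite-dimensional. Logarithms are binary, $h$ is the binary entropy, and $I(R\rangle B)=-H(R|B)$ is the coherent information. We write $\Phi$ for a maximally entangled state, $\pi$ for a completely mixed state, and $\|\cdot\|$ for the operator norm. For a Hermitian operator $X$, $[X\le z]$ is a spectral projection and $\Prob_\omega[X\le z]:=\tr\bigl(\omega[X\le z]\bigr)$.

Throughout, $k$ is sufficiently large and
\begin{equation}
a:=\bigl\lceil\sqrt{\log k}\,\bigr\rceil,\qquad \gamma:=a^{-1/4}=o(1).
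\end{equation}

\subsection{Local decoders}

A \emph{local decoder} is a quantum channel $\cD_j^{C\to B}$ whose output has a fixed dimension $d$. It may act on all of $C$, whose dimension is arbitrary. The word ``local'' refers only to the logical information it aims at. Implicit constants depend only on $d$.

Each $\cD_j$ is given by a unitary dilation on $C$ and a work register. A \emph{call} is a controlled use of this unitary, of its inverse, or of the reflection about the initial state of the work register. A procedure has \emph{nearly linear cost} if it makes $k\polylog k$ calls and uses $k^{1+o(1)}$ further one- and two-qubit gates and classical operations.

\subsection{Loss and yield}

We first consider classical information $x\in\cX^n$, where $|\cX|\le4$ and $\cD_j$ aims at $x_j$. The output of $\cD_j$ is interpreted through a known \emph{reference ensemble}. This is a family of operators $\sigma_{j,\xi}\ge I/(4\log k)$ on $B$, indexed by $\xi\in\cX$, whose sum $\bar\sigma_j$ is a state. The \emph{loss} is
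\begin{equation}
\ell_{j,\xi}:=\log\bar\sigma_j-\log\sigma_{j,\xi},\qquad L_x:=\sum_{j}\cD_j^\dagger(\ell_{j,x_j}). \label{Eq:loss}
\end{equation}
Operator monotonicity of the logarithm gives $0\le\ell_{j,\xi}\le\log(4\log k)$. If the reference ensembles are the true ones for a random $x$, the mean of $L_x$ is $\sum_jH(x_j|B)$.

For quantum information, let $\rho^{RC}$ be a state in which $R$ consists of $k$ qubits. For a QECC with encoder $\cE$ and noise $\cN$, we take $\rho=\cN\circ\cE(\Phi)$. We consider two kinds of families, each with $n=gk$ members.
\begin{itemize}
\item \emph{Qubit decoders} ($g=1$). For each $j=i\in\{1,\dots,k\}$ there are a local decoder and a known reference state $\sigma_j^{R_iB}$.
\item \emph{Bit decoders} ($g=2$). For each $j=(i,W)$ with $W\in\{Z,X\}$ there are a local decoder and a known reference state $\sigma_j^{R_iB}$ that commutes with $W^{R_i}$.
\end{itemize}
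In both cases we require $\sigma_j\ge I/\log k$. The \emph{yield} is the observable
\begin{equation}
Y^{RC}:=(g-1)k+\sum_j\cD_j^\dagger\bigl(\log\sigma_j^{R_iB}-\log\sigma_j^B\bigr). \label{Eq:yield}
\end{equation}
Its terms need not commute, and the reference states need not be the true marginals.

\subsection{Three standard inequalities}

The quantum union bound~\cite{Gao} states that, for projections $\Pi_1,\dots,\Pi_r$ and a state $\omega$,
\begin{equation}
1-\tr[\Pi_r\cdots\Pi_1\,\omega\,\Pi_1\cdots\Pi_r]\le4\sum_i\tr[(I-\Pi_i)\omega]. \label{Eq:Gao}
\end{equation}
The Hayashi--Nagaoka inequality~\cite{HN} states that, for $0\le T\le I$ and $T'>0$,
\begin{equation}
I-(T+T')^{-1/2}T(T+T')^{-1/2}\le2(I-T)+4T'. \label{Eq:HN}
\end{equation}
For bounded Hermitian operators $X,X'$, an isometry $V$ and $\delta>0$, the Davis--Kahan inequality~\cite[Ch.~VII]{Bhatia} gives $\|[X'\ge z+\delta]V[X\le z]\|\le\|X'V-VX\|/\delta$. By the triangle inequality,
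\begin{equation}
\sqrt{\Prob_{V\omega V^\dagger}[X'\ge z+\delta]}\le\sqrt{\Prob_\omega[X>z]}+\frac{\|X'V-VX\|}{\delta}. \label{Eq:DK}
\end{equation}

\section{Main results} \label{S:Main}

All procedures below use shared randomness that is independent of the input state. They depend on the reference states or ensembles, and use the local decoders only through calls.

\subsection{Decoding classical information}

If the local decoders could all be applied at once, a hash of about $r$ bits would identify $x$ whenever the loss is at most $r$. Our first result is that this remains true for incompatible decoders.

\begin{theorem} \label{Thm:classical}
Let $k$ local decoders with reference ensembles for $\cX=\{0,1\}$ be given, and let $0\le r\le k$. There are a random linear map $f$ from $k$ bits to $r+O(\gamma k)$ bits and a decoder of nearly linear cost with the following property. For every $x\in\{0,1\}^k$ and every state $\omega^C$, given $f(x)$ and one copy of $\omega$, the decoder outputs $x$ with probability at least
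\begin{equation}
\Prob_\omega[L_x\le r]-O\bigl(1/\sqrt{\log k}\bigr).
\end{equation}
\end{theorem}

The decoder works as follows. The map $f$ reveals a few random bits of $x$, the pilots, and their average loss $G$ is a Hamiltonian that the receiver can simulate. The other positions are split at random into blocks of length $\polylog k$. Within a block, the receiver applies the local decoders one after another, each averaged over the time evolution of $G$. This averaging makes them nearly commute with $G$, so the loss on the pilots stays low even after wrong answers.

A low loss on the pilots could be misleading, because the state now depends on them. But that dependence is a polynomial of degree far below the number of pilots, and we show that such a state has nearly the same loss on a fresh random position. The errors in a block therefore obey a Hoeffding bound, and a short hash corrects them. The corrected block is almost deterministic. It can be copied and the whole computation reversed, so every block starts from essentially the same state.

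\subsection{Decoding quantum information}

Let Alice hold $R$ and Bob hold $C$.

\begin{theorem}[Entanglement distillation] \label{Thm:distill}
For any family of qubit decoders or bit decoders, there is a protocol of nearly linear cost, using local operations and two-way classical communication, with the following property. From one copy of any state $\rho^{RC}$, it produces a random number $N$ of qubit pairs whose average infidelity with $\Phi^{\otimes N}$ is at most $k^{-5}$, and
\begin{equation}
\E N\ge\tr[\rho Y]-O(\gamma k).
\end{equation}
\end{theorem}

\begin{theorem}[Error correction] \label{Thm:code}
For any family of qubit decoders or bit decoders and any $y\le k$, there are a random $[[k,N]]$ stabilizer code with $N\ge y-O(\gamma k)$, an encoder $\cE_{\rm out}$ for it, and a decoder $\cD$, both of nearly linear cost, with the following property. For every inner encoder $\cE$ and noise $\cN$,
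\begin{equation}
1-\E\,\bra{\Phi}\,\cD\circ\cN\circ\cE\circ\cE_{\rm out}(\Phi)\,\ket{\Phi}\le\Prob_\rho[Y<y]+O\bigl(1/\sqrt{\log k}\bigr),
\end{equation}
where $\rho=\cN\circ\cE(\Phi)$ and the average is over the shared randomness.
\end{theorem}

For a given $\cN\circ\cE$, some fixed value of the randomness attains this bound. The trace-distance decoding error of Ref.~\cite{NMK} is then at most its square root.

\subsection{Implications}

Choosing the reference states suitably makes Eq.~\eqref{Eq:entropic} operational.

\begin{corollary} \label{Cor:rates}
The protocol of Theorem~\ref{Thm:distill} achieves the following expected yields, up to $o(k)$.
\begin{enumerate}
\item[(a)] $\sum_iI(R_i\rangle B)_{\tau_i}$, for qubit decoders whose marginals $\tau_i:=\cD_i(\rho^{R_iC})$ are known.
\item[(b)] $k[1-h(e_Z)-h(e_X)]$, for measurements that guess the $W$ value of $R_i$ with error at most $e_W$ on average over $i$, where $e_Z,e_X\le1/2$ are known.
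\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $\sigma_i=(1-\delta)\tau_i+\delta\pi$ with $\delta=2d/\log k$. The mean of the $i$-th term of $Y$ is
\[
I(R_i\rangle B)_{\tau_i}-D(\tau_i\|\sigma_i)+D(\tau_i^B\|\sigma_i^B)\ge I(R_i\rangle B)_{\tau_i}+\log(1-\delta).
\]
(b) Raising $e_W$ to $2/\log k$, if necessary, costs $o(k)$. Let $B$ hold the guess and take
\begin{equation}
\sigma_{(i,W)}=\frac12\sum_{z=0,1}\ketbra{z_W}{z_W}\otimes\Bigl((1-e_W)\ketbra{z}{z}+e_W\ketbra{1-z}{1-z}\Bigr). \label{Eq:BSC}
\end{equation}
A correct guess contributes $\log(1-e_W)$ to $Y$ and a wrong one contributes $\log e_W$. The terms with basis $W$ therefore have total mean at least $-kh(e_W)$.
\end{proof}

For error correction, let $\{M_{i,W,z}\}_{z=0,1}$ be the measurement that guesses the $W$ value of qubit $i$. The \emph{bit error rate} is the observable
\begin{equation}
E^{RC}:=\frac1{2k}\sum_{i,W,z}\ketbra{z_W}{z_W}^{R_i}\otimes M_{i,W,1-z}^C .
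\end{equation}
Its mean $\bar e:=\tr[\rho E]$ is the average error of the $2k$ measurements, each used alone.

\begin{corollary}[Threshold] \label{Cor:threshold}
For $2/\log k\le e<1/2$, Theorem~\ref{Thm:code} gives an outer code of rate at least $1-2h(e)-o(1)$ with average infidelity at most
\begin{equation}
\Prob_\rho[E>e]+o(1)\le\frac{\bar e}{e}+o(1).
\end{equation}
\end{corollary}

\begin{proof}
With $e_Z=e_X=e$ in Eq.~\eqref{Eq:BSC}, we have $Y=k[1-2h(e)]-2k(E-e)\log\frac{1-e}{e}$. Take $y=k[1-2h(e)]$ and use Markov's inequality.
\end{proof}

The rate is positive for $e\le0.11$. For example, $e=0.1$ gives a rate of about $0.06$ and a \emph{block} infidelity of at most $10\bar e+o(1)$, with no assumption beyond the average \emph{bit} error. The union bound gives $O(k\bar e)$. If $\bar e\to0$, the choice $e=\max\{\sqrt{\bar e},2/\log k\}$ gives rate $1-o(1)$ and infidelity $o(1)$.

Neither corollary can be improved in general. For $k$ Bell pairs with independent phase flips of probability $e$, both parts of Corollary~\ref{Cor:rates} give $k[1-h(e)]$. No protocol does better to leading order, because the relative entropy of entanglement is at most this value and cannot increase on average~\cite{VP}. The tail term in Corollary~\ref{Cor:threshold} is also needed. Suppose the noise replaces all $k$ qubits by $\pi$ with probability $\delta$ and otherwise does nothing. For constant $e$, the tail is then $\delta+o(1)$, and every code has infidelity at least $\delta(1-4^{-N})$.

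The results also constrain the complexity of decoding Hawking radiation~\cite{HP,HH}. Suppose that polynomial-size circuits can guess each infalling qubit from the radiation, in either basis, with average error at most $0.11$. Then an expected linear number of ebits can be distilled between the reference and the radiation in polynomial time. Hence any dynamics for which this distillation is hard must already make it hard to guess single bits to that accuracy.

\section{Decoding one block} \label{S:Block}

In this section $n\in\{k,2k\}$, and a string $x\in\cX^n$ and a state $\omega^C$ are fixed. We set
\begin{equation}
\bar L:=L_x/n,\qquad \Lambda:=2\log(4\log k),\qquad b:=a^5,\qquad t:=\lceil\gamma a^4\rceil,\qquad \epsilon:=k^{-4}.
\end{equation}
A \emph{block} consists of $b$ positions, divided into $a^4$ \emph{chunks} of length $a$. Note that $\Lambda=O(\log a)$, so $\Lambda^2\gamma\to0$.

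A \emph{pilot} is a uniform sample $S_\mu$ from a finite set, together with a Hermitian operator $G(S_\mu)$ on $C$ such that
\begin{equation}
\|G(S_\mu)\|\le\Lambda,\qquad\E\,G(S_\mu)=\bar L. \label{Eq:pilot}
\end{equation}
The basic example is a uniform position $j$ with $G(j)=\cD_j^\dagger(\ell_{j,x_j})$. For $m$ independent pilots $S=(S_1,\dots,S_m)$, we write $G_S:=\frac1m\sum_\mu G(S_\mu)$.

\subsection{Reading an output while conserving energy}

Below, $G$ is any Hermitian operator with $\|G\|\le\Lambda$ on a system $C^+$ that contains $C$. A \emph{polynomial in $G$} is a sum of products of $G$ and fixed operators on $C$ and ancillas. Its degree counts the factors $G$.

\begin{lemma} \label{Lem:read}
There are a real random variable $\theta$, whose law does not depend on $j$ or $G$, and isometries $V_j(G):C^+\to C^+B'B$ with the following properties.
\begin{enumerate}
\item[(a)] $V_j(G)^\dagger O^BV_j(G)\le\E_\theta\bigl[e^{i\theta G}\cD_j^\dagger(O)e^{-i\theta G}\bigr]+\gamma$ whenever $0\le O\le\Lambda$.
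\item[(b)] $\bigl\|[G>z+\gamma/b]\,V_j(G)\,[G\le z]\bigr\|\le\epsilon$ for all $z$.
\item[(c)] A single polynomial in $G$ of degree $\polylog k$ is within $2\epsilon$ of $V_j(G)$ for every $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=\gamma/\Lambda$, $q=\lceil d^2\kappa^{-1}\ln(d/\epsilon)\rceil$, $\nu=\gamma/(bq)$ and $p=\lceil5\log k\rceil$.

Let $\theta\in\Lambda^{-1}\mathbb{Z}$ have probability proportional to $(\sin u/u)^{2p}$, where $u=\nu\theta/2p$. As a function of a real $\theta$, this weight has a Fourier transform supported in $[-\nu,\nu]$. Poisson summation therefore gives
\begin{equation}
\E\,e^{i\theta\zeta}=0\quad\text{for }\nu\le|\zeta|\le2\Lambda, \label{Eq:band}
\end{equation}
and shows that the sum of the weights is $\Lambda$ times their integral. In the variable $u$, that integral is at least $4/(3\sqrt p)$, while $\int_{|u|>2}u^{-2p}du=4^{1-p}/(2p-1)$. Comparing the tail sum with the latter integral gives
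\begin{equation}
\Prob\bigl[|\theta|>5p/\nu\bigr]\le3\cdot4^{-p}\le3k^{-10}. \label{Eq:tail}
\end{equation}

Let $\cD_j'$ apply $\cD_j$ and replace the output by $\pi$ with probability $\kappa$. With $B'$ a copy of $B$, define
\begin{equation}
Q:=(\cD_j'^{\dagger}\otimes\mathrm{id}^{B'})(I-\Phi^{BB'}),\qquad\tilde Q:=\E_\theta\bigl[e^{i\theta G}Qe^{-i\theta G}\bigr],\qquad V_j(G):=d\,(I-\tilde Q)^{1/2}\ket{\Phi}^{B'B}.
\end{equation}
Here $\tilde Q$ acts on $C^+B'$, and both $Q$ and $\tilde Q$ lie between $0$ and $1-\kappa/d^2$. We have $I-Q=d^{-1}\sum_{\alpha,\beta}\cD_j'^\dagger(\ketbra{\alpha}{\beta})\otimes\ketbra{\alpha}{\beta}$ and $\bra{\Phi}(\ketbra{\alpha}{\beta}\otimes O)\ket{\Phi}=O_{\alpha\beta}/d$. Hence
\begin{equation}
V_j(G)^\dagger O^BV_j(G)=\E_\theta\bigl[e^{i\theta G}\cD_j'^\dagger(O)e^{-i\theta G}\bigr].
\end{equation}
Taking $O=I$ shows that $V_j(G)$ is an isometry, and $\cD_j'^\dagger(O)\le\cD_j^\dagger(O)+\kappa\Lambda$ gives (a).

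Write $\sqrt{1-z}=1-\sum_{r\ge1}c_rz^r$, where $c_r\ge0$ and $\sum_rc_r=1$. Truncating this series at order $q$ changes $V_j(G)$ by at most $d(1-\kappa/d^2)^q\le\epsilon$. By Eq.~\eqref{Eq:band}, $\tilde Q$ connects only eigenvalues of $G$ that differ by less than $\nu$. The truncated series thus shifts $G$ by at most $q\nu=\gamma/b$, which proves (b).

For (c), drop the terms with $|\theta|>5p/\nu$ and replace the exponentials by Taylor polynomials of degree $O(p\Lambda/\nu)$. By Eq.~\eqref{Eq:tail}, this gives a polynomial $Q'$ in $G$ with $\|Q'-\tilde Q\|\le k^{-9}$, and in particular $\|Q'\|\le1$. Substituting $Q'$ into the truncated series costs a further $dqk^{-9}\le\epsilon$.
\end{proof}

\subsection{The pilots represent all positions}

The decoder begins with phase estimation of $e^{iG_S/\Lambda}$. Taking a median of independent runs, $\polylog k$ controlled gates estimate the eigenvalue of $G_S$ to within $\gamma$, except with probability $\epsilon^2$. Let $\hl$ be this estimate, clipped to $[0,\Lambda]$.

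Each controlled gate is within $\epsilon$ of a Taylor polynomial of degree $O(\log k)$. By Lemma~\ref{Lem:read}(c), the estimation followed by $b$ readings is therefore within $\epsilon\polylog k$ of a polynomial in $G_S$. Let $D=\polylog k$, with $D\ge\log k$, be a bound on its degree. It does not depend on $m$, so we may set
\begin{equation}
m:=\lceil16\Lambda^2D/\gamma^2\rceil=\polylog k.
\end{equation}

For the analysis we regard $S$ as a quantum register, whose Hilbert space consists of the functions of $S$ with the uniform measure. Let $\mathbf{G}$ be multiplication by $G_S$, and let $\iota$ be the isometry that appends the constant function $1$. Running an experiment with $\mathbf{G}$ on $\iota\omega\iota^\dagger$ is the same as averaging it over $S$. Let $\hat G$ be the compression of $\mathbf{G}$ to the span of the functions that depend on at most $D$ pilots.

\begin{lemma} \label{Lem:degree}
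$\|\hat G-\bar L\otimes I\|\le4\Lambda\sqrt{D/m}\le\gamma$.
\end{lemma}

\begin{proof}
Let $\Pi_\mu$ be the projection that averages over $S_\mu$. These projections commute, and $\sum_\mu(I-\Pi_\mu)\le D$ on the subspace in question. The operator $\Delta_\mu:=G(S_\mu)-\bar L$ satisfies $\|\Delta_\mu\|\le2\Lambda$ and, by Eq.~\eqref{Eq:pilot}, $\Pi_\mu\Delta_\mu\Pi_\mu=0$. For a unit vector $\varphi$ in the subspace, it follows that
\begin{equation}
|\langle\varphi,\Delta_\mu\varphi\rangle|=\bigl|\langle(I-\Pi_\mu)\varphi,\Delta_\mu\varphi\rangle+\langle\Pi_\mu\varphi,\Delta_\mu(I-\Pi_\mu)\varphi\rangle\bigr|\le4\Lambda\|(I-\Pi_\mu)\varphi\|.
\end{equation}
Average over $\mu$ and apply the Cauchy--Schwarz inequality.
\end{proof}

The dimension of $C$ does not appear in this bound. By contrast, $\|G_S-\bar L\|$ can be of order one for every $S$.

\begin{lemma} \label{Lem:estimate}
For every $z\ge0$, $\Prob[\hl>z+2\gamma]\le\Prob_\omega[\bar L>z]+O(1/\sqrt{\log k})$.
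\end{lemma}

\begin{proof}
Independence gives $\|\mathbf{G}\iota-\iota\bar L\|^2=\|\E(G_S-\bar L)^2\|\le\Lambda^2/m$. We apply Eq.~\eqref{Eq:DK} with $\delta=\gamma$, so that its last term is at most $1/(4\sqrt D)$. If $\hl>z+2\gamma$, then either the eigenvalue of $G_S$ exceeds $z+\gamma$ or the estimation has failed.
\end{proof}

\subsection{One pass over a block}

Call a random function $f:\cX^a\to\{0,1\}^s$ an \emph{$s$-bit hash} if any two distinct inputs collide with probability at most $2^{-s}$. The next lemma decodes the $a$ outputs of a chunk, however they are correlated. It is proved in Appendix~\ref{App:chunk}.

\begin{lemma} \label{Lem:chunk}
Fix positions $j_1,\dots,j_a$ and $\lambda\ge0$, and let $f$ be an $s$-bit hash with $s\ge a(\lambda+8\gamma)$. For $\xi\in\cX^a$, put $K_\xi:=\sum_{r=1}^a\ell_{j_r,\xi_r}^{B_r}$. There is a measurement on $B_1\cdots B_a$, depending only on the positions, $\lambda$, $f$ and $f(\xi)$, with the following property. On any state $\tau$ independent of $f$, its probability of not returning $\xi$, averaged over $f$, is at most
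\begin{equation}
4\,\Prob_\tau[K_\xi>a(\lambda+5\gamma)]+O(\Lambda^2\gamma^2).
\end{equation}
\end{lemma}

A \emph{pass} over positions $j_1,\dots,j_b$ applies $V_{j_1}(G_S),\dots,V_{j_b}(G_S)$ in order. It guesses the symbols of $x$ on each chunk from their hash value, using Lemma~\ref{Lem:chunk} with $\lambda=\hl$.

\begin{proposition} \label{Prop:pass}
Let the pilots, $b$ uniform positions and the seeds of the $a^4$ hashes all be independent. Estimate $\hl$. Depending on its value, either stop or run a pass with hashes of length $s\ge a(\hl+8\gamma)$. The probability that a pass is run and at least $t$ chunks are guessed wrongly is at most $k^{-7}$. This remains true if every gate of the estimation, every reading and every chunk measurement is implemented with error $\epsilon$.
\end{proposition}

\begin{proof}
We describe the experiment as an isometry, with all outcomes stored in registers.

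\emph{Replacing $\mathbf{G}$ by $\hat G$.} For fixed positions and seeds, this isometry is within $\epsilon\polylog k$ of a polynomial of degree $D$ in the Hamiltonian used. A product with $r\le D$ factors $\mathbf{G}$ maps constant functions to sums of functions of at most $r$ pilots. On the range of $\iota$, the polynomial thus takes the same value at $\mathbf{G}$ and at $\hat G$. So we may use $\hat G$ throughout, changing the final state vector by at most $\epsilon\polylog k$. Implementation errors contribute the same order.

\emph{Confining the energy.} After the estimation and after each reading, insert the projection $[\hat G\le\hl+\gamma+r\gamma/b]$, where $r$ is the number of readings so far. Runs that fail a projection are discarded. By the accuracy of the estimation and Lemma~\ref{Lem:read}(b), this changes the final vector by at most $(b+1)\epsilon$. In the modified experiment, the state $\varrho$ before any reading, conditioned on any earlier data, is supported on $[\hat G\le\hl+2\gamma]$.

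\emph{One chunk.} The next position $j$ is uniform and independent of the past. Lemmas~\ref{Lem:read}(a) and~\ref{Lem:degree} give
\begin{equation}
\E_j\tr\bigl[\varrho\,V_j^\dagger\ell_{j,x_j}V_j\bigr]\le\E_\theta\tr\bigl[\varrho\,e^{i\theta\hat G}\bar Le^{-i\theta\hat G}\bigr]+\gamma\le\tr[\varrho\hat G]+2\gamma\le\hl+4\gamma. \label{Eq:drift}
\end{equation}
Condition on everything that precedes a given chunk, and let $\xi$ be the symbols of $x$ on this chunk. Later readings do not touch earlier outputs. The distribution of $K_\xi$ can therefore be computed by measuring each $\ell_{j,x_j}$ as soon as its output is produced. These outcomes lie in $[0,\Lambda]$, and Eq.~\eqref{Eq:drift} bounds their conditional means. Discarding runs only lowers the exponential moments, so the Azuma--Hoeffding argument gives
\begin{equation}
\Prob\bigl[\text{not discarded and }K_\xi>a(\hl+5\gamma)\bigr]\le e^{-2\gamma^2a/\Lambda^2}\le\Lambda^2\gamma^2 .
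\end{equation}
The outputs of the chunk are independent of its hash. By Lemma~\ref{Lem:chunk}, the conditional probability of surviving the chunk and guessing it wrongly is at most $p_0=O(\Lambda^2\gamma^2)$.

\emph{All chunks.} Any $t$ given chunks are all wrong with probability at most $p_0^t$. The modified experiment thus fails with probability at most
\begin{equation}
\binom{a^4}{t}p_0^t\le(3p_0/\gamma)^t\le2^{-t},
\end{equation}
because $\Lambda^2\gamma\to0$. Since $t\ge(\log k)^{15/8}$, the original experiment fails with probability at most $(2^{-t/2}+\epsilon\polylog k)^2\le k^{-7}$.
\end{proof}

Appendix~\ref{App:cost} shows that, for the pilots used below, the estimation and a pass each take $\polylog k$ calls and $k^{o(1)}$ further operations. There are at most $2k$ passes, which gives the nearly linear cost claimed in the theorems.

\section{Proofs of Theorems~\ref{Thm:classical}, \ref{Thm:distill} and~\ref{Thm:code}} \label{S:Proofs}

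\subsection{Proof of Theorem~\ref{Thm:classical}} \label{SS:classical}

Put $\lambda_*=r/k+2\gamma$ and $s=\lceil a(\lambda_*+8\gamma)\rceil$. Order the $k$ positions at random. The first $m$ are pilots, and the rest form $\lfloor(k-m)/b\rfloor$ blocks and a remainder. The map $f$ lists:
\begin{itemize}
\item the bits at the pilots and in the remainder;
\item the image of each chunk under an independent uniform $s\times a$ binary matrix;
\item the syndrome of each block, viewed as a word of length $a^4$ over $\mathbb{F}_{2^a}$, for a Reed--Solomon code of distance $2t+1$.
\end{itemize}
Its length is at most $m+b+(k/b)(a^4s+2ta)=r+O(\gamma k)$.

The decoder estimates $\hl$ once and gives up if $\hl>\lambda_*$. For each block, it then runs a unitary circuit on $C$ and fresh ancillas, consisting of a pass followed by Reed--Solomon decoding. It measures the decoded word and applies the inverse circuit. This is a projective measurement, and its outcome is the correct block whenever fewer than $t$ chunks are guessed wrongly.

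The pilots and the positions of any one block are distributed as $m+b$ independent uniform positions conditioned on being distinct. The condition has probability at least $1-(m+b)^2/k\ge1/2$. By Proposition~\ref{Prop:pass}, each block measurement would therefore fail with probability at most $2k^{-7}$ if it were applied directly after the estimation. Now apply Eq.~\eqref{Eq:Gao} for each value of $\hl$ and of the shared randomness, and average. The probability that any of at most $2k$ such measurements fails is at most
\begin{equation}
4\cdot2k\cdot2k^{-7}\le k^{-5}. \label{Eq:allblocks}
\end{equation}
Finally, Lemma~\ref{Lem:estimate} with $z=r/k$ bounds the probability of giving up. Drawing the pilots without replacement changes it by at most $m^2/k$. \qed

\subsection{Proof of Theorem~\ref{Thm:distill}}

\emph{Reduction to Bell labels.} Bob prepares $k$ Bell pairs $\Phi^{A_iA_i'}$. The pair $R_iA_i$ has the Bell basis $\ket{\Phi_{uv}}=(P_{uv}\otimes I)\ket\Phi$, where $P_{uv}=X^uZ^v$. Here $u$ is the $ZZ$ parity and $v$ is the $XX$ parity. These labels form a classical string $x$, about which Bob holds the side information $CA'$.

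For qubit decoders, set $x_i=(u_i,v_i)$. For bit decoders, set $x_{(i,Z)}=u_i$ with $P_\xi=X^\xi$, and $x_{(i,X)}=v_i$ with $P_\xi=Z^\xi$. The local decoder for $x_j$ applies $\cD_j$ and also outputs $A_i'$. Its reference ensemble is
\begin{equation}
\sigma_{j,\xi}:=|\cX|^{-1}P_\xi\,\sigma_j^{A_i'B}P_\xi^\dagger\ \ge\ I/(4\log k),
\end{equation}
where $P_\xi$ acts on $A_i'$. In both cases $\bar\sigma_j=\pi\otimes\sigma_j^B$, so
\begin{equation}
\ell_{j,\xi}=2-g+P_\xi\bigl(\log\sigma_j^B-\log\sigma_j^{A_i'B}\bigr)P_\xi^\dagger .
\end{equation}
For bit decoders, $\sigma_j$ commutes with $W$, so conjugating it by $P_{x_j}$ is the same as conjugating it by $P_{u_iv_i}$.

The teleportation identity reads $\ket\psi^{R_i}\ket\Phi^{A_iA_i'}=\frac12\sum_{u,v}\ket{\Phi_{uv}}^{R_iA_i}P_{uv}^\dagger\ket\psi^{A_i'}$. It shows that $\sum_{u,v}\Phi_{uv}\otimes P_{uv}O^{A_i'C}P_{uv}^\dagger$ acts as $O^{R_iC}$ whenever $A_iA_i'$ is in the state $\Phi$. Hence $\sum_x\Phi_x^{RA}\otimes L_x/n$ preserves the subspace in which $AA'$ is maximally entangled, and acts there as $(1-Y/k)/g$. Let $\omega_x^{CA'}$ be the state left by a Bell measurement of $RA$ with outcome $x$. We conclude that
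\begin{equation}
\E_x\Prob_{\omega_x}[L_x/n>z]=\Prob_\rho\bigl[(1-Y/k)/g>z\bigr]\quad\text{for all }z. \label{Eq:spectrum}
\end{equation}

\emph{Pilots.} For a Pauli operator $\alpha\in\{X,Y,Z\}$, Alice and Bob can learn the eigenvalue $\chi_\alpha(u_i,v_i)=\pm1$ of $\alpha\otimes\bar\alpha$ on $R_iA_i$ by local measurements, which consume the pair. For bit decoders, a pilot is a uniform $j=(i,W)$. Measuring $\alpha=W$ reveals $x_j$, and $G(j)=\cD_j^\dagger(\ell_{j,x_j})$.

For qubit decoders, the full label cannot be measured locally. A pilot is then a uniform pair $(i,\alpha)$, with
\begin{equation}
G(i,\alpha):=\frac14\sum_{\xi\in\{0,1\}^2}\bigl[1+3\chi_\alpha(x_i)\chi_\alpha(\xi)\bigr]\,\cD_i^\dagger(\ell_{i,\xi}).
\end{equation}
The bracket averages over $\alpha$ to $4\delta_{\xi,x_i}$. It equals $4$ for two values of $\xi$ and $-2$ for the other two, and $0\le\ell_{i,\xi}\le\Lambda/2$. So Eq.~\eqref{Eq:pilot} holds.

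\emph{The protocol.} Alice sends all her measurement outcomes to Bob.
\begin{enumerate}
\item The pairs $R_iA_i$ are ordered at random and divided into pilots, blocks and a remainder as in Sec.~\ref{SS:classical}. The remainder is discarded, and each pilot is measured in a random basis as above.

\item Bob estimates $\hl$ and announces it. Put $s=\lceil a(\hl+8\gamma)\rceil$ and $a'=a-gs$. If $a'<\gamma a$, they stop with $N=0$.

\item Each chunk is hashed with independent randomness, which leaves $a'$ pairs.

For qubit decoders, Alice applies a uniform Clifford unitary $U$, Bob applies $\bar U$, and they measure the $ZZ$ parities of $s$ pairs. A nonzero label is mapped to a uniform nonzero label, so this is an $s$-bit hash of the $2a$ label bits.

For bit decoders, they pick a uniform $W_i\in\{Z,X\}$ for each pair and both apply a Hadamard gate if $W_i=X$. The $ZZ$ parities of the chunk are now $u=(x_{(i,W_i)})_i$, and its $XX$ parities are $v=(x_{(i,W_i')})_i$, where $W_i'$ is the other basis. Both apply $\ket z\mapsto\ket{Jz}$ for a uniform invertible binary matrix $J$, which maps $(u,v)$ to $(Ju,J^{-\mathsf T}v)$. They measure $ZZ$ on $s$ pairs and $XX$ on $s$ other pairs. This gives an $s$-bit hash of $u$ and an $s$-bit hash of $v$.

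\item The $ZZ$ and $XX$ parities of the pairs left in a block form two words $\mathbf u,\mathbf v$ of length $a^4$ over $\mathbb{F}_{2^{a'}}$, written in mutually dual bases. Since $2^{a'}\ge a^4$, there is a quantum Reed--Solomon code of this length with $a^4-4t$ logical symbols, whose two classical codes have distance $2t+1$ and are efficiently decodable~\cite{AB,GGB}. Both parties undo its encoding circuit and measure the syndrome pairs. Bob learns the syndromes of $\mathbf u$ and $\mathbf v$, and $(a^4-4t)a'$ pairs remain.

\item Bob determines $\mathbf u$ and $\mathbf v$ from $CA'$ by the block measurements of Sec.~\ref{SS:classical}. Each guessed chunk is converted to its symbol of $\mathbf u$ or $\mathbf v$ before Reed--Solomon decoding. For qubit decoders, one pass gives both words. For bit decoders, a pass over the indices $(i,W_i)$ gives $\mathbf u$, and a separate pass over $(i,W_i')$ gives $\mathbf v$. The two words determine the labels of the remaining pairs, which Bob corrects by Pauli operators.
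\end{enumerate}

\emph{Fidelity.} The average fidelity is the probability that a final Bell measurement finds only $\Phi$. The unitaries applied to $RA$ permute the Bell states up to phases. From a measured pair only one parity is used, and the pair is then discarded. So this probability and the law of $N$ are unchanged if all pairs $R_iA_i$ are measured in the Bell basis at the start~\cite{BDSW,LC}.

We may thus fix $x$ and $\omega_x$, which are independent of the shared randomness. The pilots and the indices of any one pass are independent uniform samples conditioned on lying on distinct qubits. The argument leading to Eq.~\eqref{Eq:allblocks} applies without change, and bounds the infidelity by $k^{-5}$.

\emph{Yield.} Unless the protocol stops, $N=\lfloor(k-m)/b\rfloor(a^4-4t)a'$. Whether or not it stops,
\begin{equation}
N\ge k(1-g\hl)-O(\gamma k). \label{Eq:N}
\end{equation}
We average Lemma~\ref{Lem:estimate} over $x$, use Eq.~\eqref{Eq:spectrum}, and integrate over $0\le z\le\Lambda$. This gives
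\begin{equation}
\E\hl\le\frac{1-\tr[\rho Y]/k}{g}+2\gamma+O\Bigl(\frac{\Lambda}{\sqrt{\log k}}\Bigr).
\end{equation}
The last term is $O(\gamma)$, so Eq.~\eqref{Eq:N} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{Thm:code}}

Put $\lambda_*=(1-y/k)/g+2\gamma$ and fix $s=\lceil a(\lambda_*+8\gamma)\rceil$ in advance. Bob no longer announces $\hl$. If $\hl>\lambda_*$, he outputs an arbitrary state. The number of output pairs is now fixed, and the count leading to Eq.~\eqref{Eq:N} gives $N\ge y-O(\gamma k)$. By Lemma~\ref{Lem:estimate} and Eqs.~\eqref{Eq:allblocks} and~\eqref{Eq:spectrum}, the average infidelity is at most $\Prob_\rho[Y<y]+O(1/\sqrt{\log k})$.

Alice's part now amounts to a Clifford unitary $U$, chosen by the shared randomness, followed by a measurement of $k-N$ qubits in the computational basis. It commutes with $\cN\circ\cE$, so it can be applied to $\Phi$ first. The outcome $z$ is then uniform, and the remaining state is an $N$-qubit maximally entangled state with one half encoded by
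\begin{equation}
\cE_{\rm out}:\ket\psi\mapsto U^{\mathsf T}\bigl(\ket z\otimes\ket\psi\bigr).
\end{equation}
This is a stabilizer encoder with $k\polylog k$ gates. We include $z$ in the shared randomness and let $\cD$ be Bob's part of the protocol. \qed

\section{Conclusions and outlooks} \label{S:Concl}

We have shown that, with an outer code and coherent access, incompatible local decoders achieve the same first-order rates as if they could all be applied at once. Decoding by complementarity therefore has a constant threshold for the bit error, whatever the inner code. Finding an efficient decoder for a constant-rate subcode reduces to guessing single logical bits in two bases.

Two limitations should be kept in mind. First, the results are asymptotic. Our rate loss is $O((\log k)^{-1/8})$, and the polylogarithmic factors are large. The slow convergence comes from the short chunks, which we decode by brute force. It would be useful to replace them by polar codes.

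Second, we recover a subcode and not the original $k$ qubits. The outer code makes the result of each pass almost deterministic, and this is what allows the pass to be undone. We do not know whether, with no redundancy at all, polynomially many calls can recover most of the $k$ qubits when the bit error is a small constant. A positive answer would give an efficient version of the theorem of Lin and de Wolf~\cite{LdW}.

\appendix

\section{Proof of Lemma~\ref{Lem:chunk}} \label{App:chunk}

Let $\Gamma=-\sum_r\log\bar\sigma_{j_r}$ and $\Gamma_\xi=-\sum_r\log\sigma_{j_r,\xi_r}$, where the $r$-th terms act on $B_r$. Then
\begin{equation}
K_\xi=\Gamma_\xi-\Gamma,\qquad\sum_\xi2^{-\Gamma_\xi}=2^{-\Gamma},\qquad\|[K_\xi,\Gamma]\|\le2a\Lambda^2 .
\end{equation}
We first measure $\Gamma$ coarsely with a pointer, and then test $\Gamma_\xi$.

Put $w=\Lambda\sqrt a\le\gamma a$. Let $\phi(u)=w^{-1/2}\cos(\pi u/2w)$ for $|u|\le w$, and $\phi(u)=0$ otherwise. Then $\|\phi\|_2=1$ and $\|\phi'\|_2=\pi/2w$. The pointer isometry is $(V\psi)(\beta)=\phi(\beta-\Gamma)\psi$, and its position $\beta$ lies in a bounded interval. With $z=a(\lambda+6\gamma)$, define
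\begin{equation}
T_\xi:=\int d\beta\ \phi(\beta-\Gamma)\,[\Gamma_\xi<\beta+z]\,\phi(\beta-\Gamma),
\end{equation}
so that $0\le T_\xi\le I$. From $[\Gamma_\xi<\beta+z]\le2^{\beta+z}2^{-\Gamma_\xi}$ we obtain
\begin{equation}
\sum_\xi T_\xi\le2^z\int d\beta\ \phi(\beta-\Gamma)^2\,2^{\beta-\Gamma}\le2^{z+w}\le2^{a(\lambda+7\gamma)}. \label{Eq:pack}
\end{equation}

Next we show that $T_\xi$ accepts states of low loss. In the momentum representation of the pointer, $V$ is $\hat\phi(\zeta)e^{-i\zeta\Gamma}$. Since $\|[K_\xi,e^{-i\zeta\Gamma}]\|\le|\zeta|\,\|[K_\xi,\Gamma]\|$, we have $\|K_\xi V-VK_\xi\|\le2a\Lambda^2\|\phi'\|_2=\pi w$. Also $\|(\Gamma-\beta)V\|\le w$. Together these give
\begin{equation}
\|(\Gamma_\xi-\beta)V-VK_\xi\|\le(1+\pi)w.
\end{equation}
Apply Eq.~\eqref{Eq:DK} with $\delta=\gamma a$. Because $w/(\gamma a)=\Lambda\gamma$,
\begin{equation}
\tr[\tau(I-T_\xi)]\le2\,\Prob_\tau[K_\xi>a(\lambda+5\gamma)]+2(1+\pi)^2\Lambda^2\gamma^2. \label{Eq:accept}
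\end{equation}

Let $\Sigma=\gamma^2I+\sum_{\xi':f(\xi')=f(\xi)}T_{\xi'}$. The measurement has the elements $\Sigma^{-1/2}T_{\xi'}\Sigma^{-1/2}$ for these $\xi'$, and a failure element $\gamma^2\Sigma^{-1}$. By Eqs.~\eqref{Eq:HN} and~\eqref{Eq:pack}, its error averaged over $f$ is at most
\begin{equation}
2\tr[\tau(I-T_\xi)]+4\gamma^2+4\cdot2^{-s}\,2^{a(\lambda+7\gamma)}.
\end{equation}
The last term is at most $4\cdot2^{-\gamma a}\le4\gamma^2$, and Eq.~\eqref{Eq:accept} completes the proof. \qed

\section{Cost of a pass} \label{App:cost}

We use the following standard operations on block-encoded operators~\cite{GSLW}. Products and linear combinations can be block-encoded with one use of each term. If $G/\Lambda$ is block-encoded, then $e^{i\theta G}$ can be implemented to error $\delta$ with $O(\Lambda|\theta|+\log(1/\delta))$ uses. An isometry that is block-encoded with a known constant normalization can be implemented with $O(1)$ uses by oblivious amplitude amplification, and the error grows by a constant factor.

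For a known operator $O$ with $\|O\|\le1$ on the output and a constant-size register, two uses of the dilation block-encode $(\cD_j^\dagger\otimes\mathrm{id})(O)$. All our pilot operators $G(S_\mu)/\Lambda$ have this form. So $G_S/\Lambda$ takes $O(m)$ calls, and the phase estimation takes $\polylog k$ calls.

The operator $Q$ of Lemma~\ref{Lem:read} also has this form. By Eq.~\eqref{Eq:tail}, $\tilde Q$ is within $O(k^{-10})$ of a convex combination of $\polylog k$ operators $e^{i\theta G_S}Qe^{-i\theta G_S}$ with $|\theta|\le\polylog k$. The truncated series for the square root has $q=\polylog k$ terms, and its coefficients have total modulus at most $2$. It block-encodes $V_j(G_S)$ with normalization $2d$. Using $2q$ terms makes the truncation error $O(\epsilon^2)$. Each reading can therefore be implemented to error $\epsilon$ with $\polylog k$ calls and gates.

The measurement of Lemma~\ref{Lem:chunk} makes no calls and acts on $O(a)$ qubits. Since $\Sigma\ge\gamma^2I$, its dilation can be computed to error $\epsilon$ and compiled into gates with $2^{O(a)}\polylog k=k^{o(1)}$ operations. Hashing and Reed--Solomon decoding take $\polylog k$ operations per block.

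\begin{thebibliography}{99}
\bibitem{Koashi} M. Koashi, Complementarity, distillable secret key, and distillable entanglement, arXiv:0704.3661.
\bibitem{Renes16} J. M. Renes, Uncertainty relations and approximate quantum error correction, Phys. Rev. A \textbf{94}, 032314 (2016).
\bibitem{NMK} Y. Nakata, T. Matsuura, and M. Koashi, Decoding general error correcting codes and the role of complementarity, arXiv:2210.06661.
\bibitem{Utsumi} T. Utsumi, Y. Tachibana, Y. Nakata, T. Matsuura, R. Takagi, F. Buscemi, and M. Koashi, When classical correlations certify entanglement recovery, arXiv:2609.38168.
\bibitem{BPQM} J. M. Renes, Belief propagation decoding of quantum channels by passing quantum messages, arXiv:1607.04833.
\bibitem{Forney} G. D. Forney, \emph{Concatenated Codes} (MIT Press, 1966).
\bibitem{Gao} J. Gao, Quantum union bounds for sequential projective measurements, Phys. Rev. A \textbf{92}, 052331 (2015).
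\bibitem{MP} A. Mandal and H. D. Pfister, Reed--Muller codes on CQ channels via a new correlation bound for quantum observables, arXiv:2502.03785.
\bibitem{MPRP} A. Mandal, C. Piveteau, J. M. Renes, and H. D. Pfister, Quantum message passing convergence and vanishing block-error probability for random LDPC codes, arXiv:2609.05857.
\bibitem{LR} E. H. Lieb and M. B. Ruskai, Proof of the strong subadditivity of quantum-mechanical entropy, J. Math. Phys. \textbf{14}, 1938 (1973).
\bibitem{RB} J. M. Renes and J.-C. Boileau, Conjectured strong complementary information tradeoff, Phys. Rev. Lett. \textbf{103}, 020402 (2009).
\bibitem{Berta} M. Berta, M. Christandl, R. Colbeck, J. M. Renes, and R. Renner, The uncertainty principle in the presence of quantum memory, Nat. Phys. \textbf{6}, 659 (2010).
\bibitem{DW} I. Devetak and A. Winter, Distillation of secret key and entanglement from quantum states, Proc. R. Soc. A \textbf{461}, 207 (2005).
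\bibitem{Winter} A. Winter, The capacity of the quantum multiple-access channel, IEEE Trans. Inf. Theory \textbf{47}, 3059 (2001).
\bibitem{BK} H. Barnum and E. Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, J. Math. Phys. \textbf{43}, 2097 (2002).
\bibitem{LdW} H.-H. Lin and R. de Wolf, Getting almost all the bits from a quantum random access code, arXiv:2506.01903.
\bibitem{SP} P. W. Shor and J. Preskill, Simple proof of security of the BB84 quantum key distribution protocol, Phys. Rev. Lett. \textbf{85}, 441 (2000).
\bibitem{CMSZ} A. Chiesa, F. Ma, N. Spooner, and M. Zhandry, Post-quantum succinct arguments: breaking the quantum rewinding barrier, arXiv:2103.08140.
\bibitem{MW} C. Marriott and J. Watrous, Quantum Arthur--Merlin games, Comput. Complex. \textbf{14}, 122 (2005).
\bibitem{CKBG} C.-F. Chen, M. J. Kastoryano, F. G. S. L. Brand\~ao, and A. Gily\'en, Quantum thermal state preparation, arXiv:2303.18224.
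\bibitem{Beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, Quantum lower bounds by polynomials, J. ACM \textbf{48}, 778 (2001).
\bibitem{Zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, in \emph{CRYPTO 2019}.
\bibitem{BE} O. Bousquet and A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. \textbf{2}, 499 (2002).
\bibitem{BDSW} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Mixed-state entanglement and quantum error correction, Phys. Rev. A \textbf{54}, 3824 (1996).
\bibitem{Hamada} M. Hamada, Concatenated quantum codes constructible in polynomial time: efficient decoding and error correction, IEEE Trans. Inf. Theory \textbf{54}, 5689 (2008).
\bibitem{HN} M. Hayashi and H. Nagaoka, General formulas for capacity of classical-quantum channels, IEEE Trans. Inf. Theory \textbf{49}, 1753 (2003).
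\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997).
\bibitem{VP} V. Vedral and M. B. Plenio, Entanglement measures and purification procedures, Phys. Rev. A \textbf{57}, 1619 (1998).
\bibitem{HP} P. Hayden and J. Preskill, Black holes as mirrors: quantum information in random subsystems, J. High Energy Phys. 09 (2007) 120.
\bibitem{HH} D. Harlow and P. Hayden, Quantum computation vs.\ firewalls, J. High Energy Phys. 06 (2013) 085.
\bibitem{AB} D. Aharonov and M. Ben-Or, Fault-tolerant quantum computation with constant error rate, SIAM J. Comput. \textbf{38}, 1207 (2008).
\bibitem{GGB} M. Grassl, W. Geiselmann, and T. Beth, Quantum Reed--Solomon codes, in \emph{AAECC-13} (1999).
\bibitem{LC} H.-K. Lo and H. F. Chau, Unconditional security of quantum key distribution over arbitrarily long distances, Science \textbf{283}, 2050 (1999).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, in \emph{STOC 2019}, arXiv:1806.01838.
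\end{thebibliography}

\end{document}
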